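\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathbb X}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Lines}{\mathcal L}
\newcommand{\IE}{\mathrm{IE}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{The structure of stable ideal efficient solutions in matrix
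approximation: a local converse to the Eckart--Young--Mirsky theorem
for closed feasible regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector of singular values of $p-x$, ordered by weak majorization, is
minimized over a closed set of real or complex matrices $x$. An ideal
efficient solution is then a matrix nearest to $p$ in all unitarily
invariant norms at once. It is assumed only that such a solution exists and
is unique for all $p$ in an open set; given existence, uniqueness is
equivalent to Lipschitz lower semicontinuity of the solution mapping. Near
each point of a dense open subset of the infeasible data in this set, the
ideal value is shown to split into an affine term, a spectral term and
solutions of eikonal equations, carried by commuting blocks. Up to additive
constants, every such expression that meets an algebraic condition at one
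point does occur. In particular, real $2\times2$ matrices excepted, if the
errors locally span the matrix space and have at least two distinct nonzero
singular values, then near such a point the solution is obtained from a
singular value decomposition of $p-b$, for a fixed matrix $b$. The feasible
region need not be convex, smooth, algebraic or bounded.
\end{abstract}

\section{Introduction and problem statement}

An ideal efficient solution of a vector optimization problem is a feasible
point that is at least as good as every other one in all criteria. Such
points are exceptional, and a slight change of the data usually destroys
them. Uderzo \cite{U21} asked when they survive perturbations and how they
then move, and proposed sufficient conditions based on set-valued inclusions
(see also \cite{U24}). Here the question is approached from the side of
necessity, for a family of problems containing some of the best known ideal
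solutions that do survive.

Let $\F$ be $\R$ or $\mathbb C$, let $\X=\F^{m\times n}$ with $m\le n$, and
let $\sigma(x)\in\R^m$ list the singular values of $x\in\X$ in nonincreasing
order. Given a nonempty closed set $\Reg\subseteq\X$ and a parameter
$p\in\X$, consider
\begin{equation}
 C\hbox{-}\min\ \sigma(p-x)\quad\hbox{subject to}\quad x\in\Reg,
 \tag{VOP$_p$}
\end{equation}
where $C=\{t\in\R^m:\ t_1+\dots+t_j\ge0,\ j=1,\dots,m\}$ is the cone of weak
majorization. The ideal efficient solutions form the set
\[
 \IE(p)=\{x\in\Reg:\ \sigma(p-z)-\sigma(p-x)\in C,\ \forall z\in\Reg\},
\]
and the ideal value is $\val(p)=\sigma(p-x)$, for any $x\in\IE(p)$. By the
Fan dominance theorem \cite[Chapter IV]{Bh}, $x\in\IE(p)$ if and only if $x$
is a point of $\Reg$ nearest to $p$ in every unitarily invariant norm. The
matrix $p-x$ will be called the \emph{error}.

\begin{example}\label{ex:first}
If $\Reg$ consists of the matrices of rank at most $\rho$, a truncated
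singular value decomposition of $p$ belongs to $\IE(p)$. This is the
Eckart--Young--Mirsky theorem \cite{EY,Mi}. If $\Reg$ is the unitary group,
a unitary polar factor of $p$ belongs to $\IE(p)$, by a theorem of Fan and
Hoffman \cite{FH}.

Take instead the line $\Reg=\R I$ in $\R^{3\times3}$ and
$p_\tau=\Diag(1,\tau,-1)$. Every unitarily invariant norm of $p_0-tI$ is
even and convex in $t$, so $0\in\IE(p_0)$. For $0<|\tau|<1$, the Frobenius
norm selects $t=\tau/3$ and the spectral norm selects $t=0$. Hence
$\IE(p_\tau)=\varnothing$.
\end{example}

Once the objective is multiplied by a large constant, the last problem
satisfies the hypotheses of the stability theorem in \cite[Section 4]{U21},
because the descent direction required there need not be feasible. That
theorem therefore needs a further assumption, and no result of \cite{U21} is
used below.

Matrices that are nearest in all unitarily invariant norms are surveyed by
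Noferini and Poloni \cite{NP}. The results in this area typically start from
a given region and prove the property, as in \cite{EY,FH,HT,Mi}, or disprove
it, as in \cite{WLL}. General reduction methods are available when the
region is assumed to be invariant under a group \cite{Le,Wa}. For vectors in
place of matrices, least majorized elements of convex sets are studied in
\cite{KS,Ta}.

The aim of this paper is to start from the property and to deduce the
structure, invariance included. Suppose that $\IE$ is single-valued on an
open set. Theorem \ref{thm:structure} determines $\val$ and $\IE$ near every
infeasible $p$ in that set around which the error has a constant number $k$
of distinct nonzero singular values. If the errors locally span $\X$ and
$\X\ne\R^{2\times2}$, there is a sharp alternative. For $k=1$ there are
families of regions depending on an arbitrary function (Example
\ref{ex:flex}). For $k\ge2$ there is a fixed matrix $b$ such that the
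solution minus $b$ has the singular vectors of $p-b$, while the signed
singular values are projected onto a fixed affine subspace (Theorem
\ref{thm:converse}).

The proof rests on the integrability conditions of an overdetermined system
satisfied by $\val$. The method is that of moving frames, which Bryant
\cite{Br} used to separate rigid from flexible holomorphic subvarieties of
Grassmannians. The role of the condition $k\ge2$ recalls the rigidity of
isoparametric submanifolds of higher rank \cite{Th}. In the present setting
no manifold is given, and the frames are only Lipschitz continuous.

Section \ref{sec:2} reduces stable ideal efficiency to the system just
mentioned. Section \ref{sec:3} finds all of its local solutions. Section
\ref{sec:4} contains the main theorems and examples showing that their
hypotheses are needed, and Section \ref{sec:5} indicates what remains open.

The space $\X$ is regarded as a real Euclidean space, with
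$\ip xz=\operatorname{Re}\tr x^*z$ and norm $\|\cdot\|$. All spans are real.
For $t\in\R^m$, $\Diag t\in\X$ is the matrix with diagonal $t$. The Ky Fan
norms are $\|x\|_{(j)}=\sigma_1(x)+\dots+\sigma_j(x)$. A partial isometry is
a matrix $e$ with $ee^*e=e$. If it has rank $j$, then $\|e\|^2=j$ and
$\ip ex\le\|x\|_{(j)}$. The term single-valued includes nonemptiness, and
a.e.\ refers to Lebesgue measure.

\section{A reduction without convexity and smoothness}\label{sec:2}

The stability property considered in \cite{U21} is the following one. The
mapping $\IE$ is \emph{Lipschitz lower semicontinuous} at a point
$(\bar p,\bar x)$ of its graph if
$\dist(\bar x,\IE(p))\le\ell\|p-\bar p\|$ for some $\ell$ and all $p$ near
$\bar p$. Its analysis requires a known fact on the eikonal equation (see
\cite{CC}), whose short proof is recalled.

\begin{lemma}\label{lem:eik}
Let $\psi$ be a $C^1$ function on an open subset of $\X$, with
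$\|\nabla\psi\|$ constant. Then $\nabla\psi$ is locally Lipschitz and its
integral curves are straight segments, along which it is constant.
\end{lemma}

\begin{proof}
One may assume that $\|\nabla\psi\|=1$ and work in a ball, where $\psi$ is
$1$-Lipschitz. Integral curves exist by Peano's theorem. They have unit speed
and $\psi$ grows along them at unit rate, so they are straight. Comparing
$\psi(q)$ with $\psi(p\pm\rho\nabla\psi(p))=\psi(p)\pm\rho$ gives
\[
 |\psi(q)-\psi(p)-\ip{\nabla\psi(p)}{q-p}|\le\|q-p\|^2/(2\rho),
\]
with $\rho>0$ locally uniform. Such a bound makes $\nabla\psi$ locally
Lipschitz.
\end{proof}

\begin{proposition}[Stability and uniqueness]\label{pro:unique}
Let $\IE(p)\ne\varnothing$ for all $p$ in an open set $P$. Then $\IE$
coincides on $P$ with the metric projection onto $\Reg$. It is Lipschitz
lower semicontinuous at every point of its graph over $P$ if and only if it
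is single-valued on $P$, and in that case it is continuous on $P$.
\end{proposition}

\begin{proof}
Let $x\in\IE(p)$, so that $x$ is a nearest point, and let $z$ be another
nearest point. Put $s=\sigma(p-x)$ and $t=\sigma(p-z)$. Summation by parts
gives $\ip st\ge\|s\|^2$. As $\|s\|=\|t\|$, it follows that $s=t$, so
$z\in\IE(p)$.

If $z\ne x$, then $x$ is the only nearest point to $p+\tau(x-p)$ for
$0<\tau<1$, and lower semicontinuity fails at $(p,z)$. Conversely, a
single-valued projection $x(\cdot)$ is continuous, by compactness. Then
$\psi=\dist(\cdot,\Reg)$ is $C^1$ on $P\setminus\Reg$, with unit gradient,
and $x(p)=p-\psi(p)\nabla\psi(p)$ is locally Lipschitz there by Lemma
\ref{lem:eik}. At $\bar p\in P\cap\Reg$ one has
$\|x(p)-\bar p\|\le2\|p-\bar p\|$.
\end{proof}

\begin{remark}\label{rem:auto}
Nearest points are unique everywhere if $\Reg$ is convex, and near $\Reg$ if
it is a $C^2$ submanifold. If $\Reg$ is semialgebraic, the points with
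several nearest points form a semialgebraic null set, so uniqueness holds on
a dense open set. On these sets only the existence of ideal solutions has to
be assumed.
\end{remark}

Suppose that $\IE(p)=\{x(p)\}$ on an open set $P$, and put $r(p)=p-x(p)$. A
point of $P\setminus\Reg$ is called \emph{regular} if the number $k$ of
distinct nonzero singular values of $r(p)$ is constant near it. This number
is bounded and lower semicontinuous, so the regular points form a dense open
subset of $P\setminus\Reg$. Near a regular point the singular value
decomposition reads
\begin{equation}\label{eq:svd}
 r(p)=\sum_{i=1}^ks_i(p)e_i(p),\qquad s_1(p)>\dots>s_k(p)>0,
\end{equation}
where $s_i$ and $e_i$ are continuous and $e_i$ is a partial isometry of
constant rank $d_i$.

\begin{definition}
A \emph{frame} is a tuple $(e_1,\dots,e_k)$ of nonzero partial isometries
such that $e_i^*e_j=0$ and $e_ie_j^*=0$ for $i\ne j$. An \emph{eikonal
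system} is a $C^1$ mapping $S$ from an open subset of $\X$ to $\R^k$ such
that $(\nabla S_1,\dots,\nabla S_k)$ is a frame at every point.
\end{definition}

\begin{proposition}[Reduction to eikonal systems]\label{pro:reduce}
\ \par
(i) Near a regular point the functions $S_i=d_is_i$ form an eikonal system,
with $\nabla S_i=e_i$.

(ii) Let $S$ be an eikonal system on a neighbourhood of a closed ball $B$
centred at $\bar x$, with $S(\bar x)=0$. Let $d_i$ be the rank of
$\nabla S_i$ on $B$, and let $\Reg=\{x\in B:\ S(x)=0\}$. Then, for all $p$
near $\bar x$,
\begin{equation}\label{eq:IE}
 \IE(p)=\Big\{p-\sum_{i=1}^k\frac{S_i(p)}{d_i}\,\nabla S_i(p)\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Write $n_j=d_1+\dots+d_j$.

(i) The function $T=S_1+\dots+S_j$ is the distance to $\Reg$ in the norm
$\|\cdot\|_{(n_j)}$. Therefore
\[
 \|q-x(q)\|_{(n_j)}-\|p-x(q)\|_{(n_j)}\le T(q)-T(p)
 \le\|q-x(p)\|_{(n_j)}-\|p-x(p)\|_{(n_j)}.
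\]
Since $s_j>s_{j+1}$, where $s_{k+1}=0$, this norm is $C^1$ near $r(p)$, with
gradient $e_1(p)+\dots+e_j(p)$ at $r(p)$. By continuity of $x(\cdot)$, that
matrix is also $\nabla T(p)$. Taking differences in $j$ proves (i).

(ii) Put $e_i=\nabla S_i$. For $t\in\R^k$, Lemma \ref{lem:eik} applies to
$\sum t_iS_i$. Thus $\sum t_ie_i$ is constant, within $B$, on the line
through $p$ with direction $\sum t_ie_i(p)$. If the $|t_i|$ are distinct and
nonzero, this matrix determines the frame. So the frame is constant on that
line, and by continuity the same holds for every $t$. Now set
$s_i=S_i(p)/d_i$ and $r=\sum s_ie_i(p)$. For $p$ near $\bar x$ one obtains
$S_i(p-r)=S_i(p)-\ip{e_i(p)}r=0$, so $p-r\in\Reg$.

For a fixed $p$, change the signs and the order of the $S_i$ so that
$s_1\ge\dots\ge s_k\ge0$. For every $z\in\Reg$,
\[
 \|r\|_{(n_j)}=\sum_{i\le j}\big(S_i(p)-S_i(z)\big)
 =\int_0^1\Big\langle\sum_{i\le j}e_i(z+\tau(p-z)),\,p-z\Big\rangle d\tau
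 \le\|p-z\|_{(n_j)}.
\]
As a function of $a$, $\|p-z\|_{(a)}$ is concave and nondecreasing, whereas
$\|r\|_{(a)}$ is affine between consecutive points of $0,n_1,\dots,n_k$ and
constant afterwards. Hence the inequality holds for all Ky Fan norms, and
$p-r\in\IE(p)$. Finally, $\dist(\cdot,\Reg)^2=\sum S_i^2/d_i$ is
differentiable near $\bar x$, so the nearest point is unique.
\end{proof}

\section{Eikonal systems with Lipschitz frames}\label{sec:3}

In commutators, $x\in\X$ is identified with the Hermitian matrix
$\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$. Let $K$ be the
group of block diagonal unitary matrices over $\F$, with blocks of sizes $m$
and $n$, and let $\fk$ be its Lie algebra. Then $\fg=\fk\oplus\X$ is a real
Lie algebra, and $K$ acts on it by $g\cdot u=gug^{-1}$. On $\X$ this is
multiplication by unitary matrices on both sides. The inner product
$\frac12\operatorname{Re}\tr u^*v$ extends that of $\X$, and the adjoint of
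$\ad u=[u,\cdot]$ is $\ad u^*$.

A \emph{block} is a semisimple subalgebra $\fh\subseteq\fg$, possibly zero,
that is closed under $*$. The orthogonal projection onto it is denoted by
$\pi_\fh$, and the connected subgroup of $K$ with Lie algebra $\fh\cap\fk$ by
$K(\fh)$. The following facts are standard \cite[Chapters I, VI, VII]{Kn}.
\begin{itemize}
\item A subalgebra closed under $*$ is the direct sum of its centre and its
derived algebra, and the latter is semisimple.
\item Every derivation of a block $\fh$ is inner, and $K(\fh)$ is compact.
\item A commuting subset of $\X$ is carried into the real diagonal matrices
by one element of $K$.
\item If $m\ge2$ and $\X\ne\R^{2\times2}$, then $\X$ generates the algebra
$[\fg,\fg]$, which is $\mathfrak{so}(m,n)$ or $\mathfrak{su}(m,n)$, and this
algebra is simple.
\end{itemize}
Commuting blocks are orthogonal, because $\fh=[\fh,\fh]$ and
$\ip{[u,v]}w=\ip v{[u^*,w]}$.

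\begin{definition}\label{def:terms}
Let $\fh$ be a block.

(a) A $C^1$ function on an open subset of $\fh\cap\X$ is \emph{orbital} if
its gradient stays in one orbit of $K(\fh)$.

(b) Let $h_1,\dots,h_k,\bar y\in\fh\cap\X$ commute. Suppose that every
element of $\fh\cap\fk$ commuting with $\bar y$ commutes with all the $h_i$.
Let $Z$ be the centralizer of the $h_i$ in $\fh\cap\X$. The \emph{spectral
mapping} $\Lambda$ at $\bar y$ is given by
\begin{equation}\label{eq:spectral}
 \Lambda_i(g\cdot y)=\ip{h_i}y,\qquad
 g\in K(\fh)\hbox{ near }1,\quad y\in Z\hbox{ near }\bar y.
\end{equation}
\end{definition}

In (b), let $\xi$ range over the elements of $\fh\cap\fk$ orthogonal to the
centralizer of the $h_i$. Then $\xi\mapsto[\xi,\bar y]$ is injective, with
values in the orthogonal complement of $Z$ in $\fh\cap\X$. These two spaces
have the same dimension, since $\ad\sum t_ih_i$ exchanges them for generic
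$t$. So $(\xi,y)\mapsto\exp(\xi)\cdot y$ is a chart around $\bar y$. As the
stabilizer of the $h_i$ preserves $\ip{h_i}y$, formula \eqref{eq:spectral}
defines an analytic mapping near $\bar y$. Since $\ip{h_i}{[\xi,y]}=0$ for
$y\in Z$, its gradients are
\begin{equation}\label{eq:gradspec}
 \nabla\Lambda_i(g\cdot y)=g\cdot h_i.
\end{equation}
The basic instance is a list of simple nonzero singular values.

For the rest of this section, $S$ is an eikonal system on a small ball around
$\bar p$. By Lemma \ref{lem:eik}, the frame $e=(e_i)$, $e_i=\nabla S_i$, is
Lipschitz. As Hermitian matrices the $e_i(p)$ commute, and their joint
eigenvalues are among $0,\pm\delta_1,\dots,\pm\delta_k$, where $(\delta_i)$
is the standard basis of $\R^k$. At each $p$ there is thus an orthogonal
grading
\[
 \fg=\fg_0\oplus\bigoplus_{\alpha\in\Delta}\fg_\alpha,\qquad
 \fg_\alpha=\{u:\ [e_i,u]=\alpha_iu,\ \forall i\},\qquad
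 \fg_\alpha^*=\fg_{-\alpha},
\]
where $\Delta=\{\pm\delta_i,\ \pm2\delta_i,\ \pm\delta_i\pm\delta_j\
(i\ne j)\}$. Let $\Lines$ be the set of lines spanned by elements of
$\Delta$. For $L\in\Lines$ put
$\fg_L=\bigoplus_{\alpha\in L\cap\Delta}\fg_\alpha$. For
$M\in\Lines\cup\{0\}$ put $\X_M=\fg_M\cap\X$ and $\fk_M=\fg_M\cap\fk$. The
projections $\Pi_\alpha$ and $\Pi_M$ onto $\fg_\alpha$ and $\fg_M$ are
polynomials in the $\ad e_i$, hence Lipschitz in $p$. For distinct lines $L$
and $M$,
\begin{equation}\label{eq:third}
 [\fg_L,\fg_M]\ \perp\ \fg_0\oplus\fg_L\oplus\fg_M.
\end{equation}

The frames with given ranks form one $K$-orbit. On it there is a unique
smooth $\fk$-valued $1$-form, with values orthogonal to $\fg_0$, whose
commutator with $e_i$ is $de_i$ for each $i$. Its pull-back $\omega$ under
$e$ is bounded and measurable, and a.e.\ the Hessian of $S_i$ is the
symmetric operator
\[
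 H_iv=[\omega v,e_i].
\]
Write $\omega_L=\omega\Pi_L$. A \emph{field of type $M$} is a Lipschitz
vector field $X$ with $X(p)\in\X_M(p)$. For Lipschitz $X$ and bounded $F$,
the derivative
$\partial_XF=\operatorname{div}(FX)-F\operatorname{div}X$ is understood
componentwise and weakly, against compactly supported Lipschitz functions.
Put $D_Xu=\partial_Xu-[\omega X,u]$ for $\fg$-valued $u$, and extend $D_X$ to
operators by the Leibniz rule. Since $D_Xe_i=0$, $D_X$ commutes with every
$\Pi_\alpha$.

\begin{lemma}[Integrability conditions]\label{lem:int}
\ \par
(i) Almost everywhere, $\omega(\X_0)=0$ and $\omega(\X_L)\subseteq\fk_L$ for
$L\in\Lines$.

(ii) Almost everywhere, for distinct $L,M\in\Lines$, $v\in\X_M$ and
$w\in\X_L$,
\[
 [\omega v,\omega w]=\omega\big([\omega v,w]+[v,\omega w]\big).
\]

(iii) If $L\in\Lines$ and $X$ is a field of type $M\ne L$, then weakly
\[
 D_X\omega_L=\omega_L\circ\ad(\Pi_0X)\circ\omega_L.
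\]
\end{lemma}

\begin{proof}
(i) Let $v\in\X_M$ and $w\in\X_L$, with $L,M\in\Lines\cup\{0\}$. If
$t\perp L$, then
\[
 \sum_it_i\ip{H_iv}w=-\Big\langle\omega v,\Big[\sum_it_ie_i,w\Big]
 \Big\rangle=0.
\]
So the vector $(\ip{H_iv}w)_i$ lies in $L$, and by symmetry it lies in $M$.
It therefore vanishes if $L\ne M$. Thus, for every line $L\ne M$, the element
$\Pi_L\omega v$ commutes with all the $e_i$, and so it is zero.

(ii), (iii) Differentiating $de_i=[\omega,e_i]$ on the orbit of frames shows
that $d\omega(v,w)-[\omega v,\omega w]\in\fg_0$. Pull-back by a Lipschitz
mapping commutes with $d$ in the weak sense. Hence the same relation holds on
the ball, with $d\omega$ bounded. For Lipschitz fields $X,Y$, the formula
\[
 \partial_X(\omega Y)-\partial_Y(\omega X)
 =\omega(\partial_XY-\partial_YX)+d\omega(X,Y)
\]
holds weakly, as one sees by mollifying $\omega$. Up to a bounded term with
values in $\fg_0$, it can be rewritten as
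\begin{equation}\label{eq:codazzi}
 D_X(\omega Y)-D_Y(\omega X)
 =\omega\big(D_XY-D_YX+[\omega X,Y]+[X,\omega Y]\big)-[\omega X,\omega Y].
\end{equation}
Let $X$ be of type $M$ and $Y$ of type $L\ne M$. If $M$ is a line, apply
$\Pi_N$ to \eqref{eq:codazzi} for each line $N\ne L,M$. By (i), all terms
containing derivatives disappear. Summing over $N$ and using
\eqref{eq:third} gives (ii), because finitely many fields span the spaces
$\X_M$ and $\X_L$. For any $M\ne L$, applying $\Pi_L$ gives instead
\[
 D_X(\omega Y)=\omega(D_XY)+\omega\big([\Pi_0X,\omega Y]\big).
\]
With $Y=\Pi_Lw$ and $w$ constant, this is (iii).
\end{proof}

Identity (ii) is a partial form of the classical Yang--Baxter equation for
operators \cite{Se}, whose invertible solutions are inverses of derivations.
The next two lemmas extract a derivation from it. Independence always means
linear independence in $\R^k$.

\begin{lemma}\label{lem:ideal}
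In a Lie algebra graded by $\R^k$, let $U_\alpha$, $\alpha\ne0$, be subspaces
of degree $\alpha$ such that $[U_\alpha,U_\beta]\subseteq U_{\alpha+\beta}$
for independent $\alpha,\beta$. Put
\[
 I_\gamma=\sum_{\substack{\alpha+\beta=\gamma\\
 \alpha,\beta\ {\rm independent}}}[U_\alpha,U_\beta]\quad(\gamma\ne0),
 \qquad I_0=\sum_{\gamma\ne0}[U_{-\gamma},I_\gamma].
\]
Then $I=\bigoplus_\gamma I_\gamma$ is a subalgebra, normalized by every
$U_\mu$.
\end{lemma}

\begin{proof}
As $I$ lies in the algebra generated by the $U_\mu$, it suffices to prove
that $[U_\mu,I]\subseteq I$. Let $\gamma\ne0$. Since
$I_\gamma\subseteq U_\gamma$, the inclusion $[U_\mu,I_\gamma]\subseteq I$ is
immediate if $\mu,\gamma$ are independent or $\mu=-\gamma$. Otherwise
$\mu+\gamma$ is a nonzero multiple of $\gamma$. For independent
$\alpha,\beta$ with sum $\gamma$, the Jacobi identity then gives
\[
 [U_\mu,[U_\alpha,U_\beta]]\subseteq[U_{\mu+\alpha},U_\beta]
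 +[U_\alpha,U_{\mu+\beta}]\subseteq I_{\mu+\gamma},
\]
because all the pairs involved are independent.

In the same way, $[U_\mu,[U_{-\gamma},U_\gamma]]\subseteq I_\mu$ when
$\mu,\gamma$ are independent. If they are dependent, use
\[
 [U_{-\gamma},[U_\alpha,U_\beta]]\subseteq[U_{-\beta},U_\beta]
 +[U_{-\alpha},U_\alpha].
\]
Here $\mu$ is independent of $\alpha$ and of $\beta$, so the previous case
applies.
\end{proof}

Call $p$ \emph{good} if $e$ is differentiable at $p$ and (i), (ii) of Lemma
\ref{lem:int} hold there. At a good point put $U_\alpha=\Pi_\alpha\omega(\X)$.

\begin{lemma}[Pointwise splitting]\label{lem:point}
At a good point there are a block $\fs$, subspaces $F_L\subseteq\fg_L$ closed
under $*$, and an element $y\in\fs\cap\X_0$, with the following properties.

(a) The spaces $\fs$ and $F_L$, $L\in\Lines$, are graded. Any two different
ones among them commute and are orthogonal. Moreover,
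$\bigoplus_{\alpha\in L\cap\Delta}U_\alpha=(\fs\cap\fg_L)\oplus F_L$.

(b) Fix $M\in\Lines\cup\{0\}$. Then $\fs$ is generated by the spaces
$\fs\cap\fg_L$, $L\in\Lines\setminus\{M\}$. The spaces $\fs$ and $F_L$,
$L\ne M$, are determined by $(U_\alpha)_{\alpha\notin M}$ through a
$K$-equivariant rule.

(c) The operator $\omega$ maps $\fs\cap\X_L$ bijectively onto $\fs\cap\fk_L$
and maps $F_L\cap\X$ into $F_L$. It vanishes on the vectors orthogonal to
$\fs$ and to all the $F_L$. Furthermore,
\begin{equation}\label{eq:y}
 [\omega v,y]=\pi_\fs v,\qquad\forall v\in\X,\ v\perp\X_0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat\fg=\fg\oplus\epsilon\fg$, with $\epsilon^2=0$. The automorphism
$\vartheta(u+\epsilon v)=-u^*+\epsilon v^*$ reverses degrees and fixes each
element of
\[
 \Gamma=\{\omega v+\epsilon v:\ v\in\X\}.
\]
By Lemma \ref{lem:int}, $\Pi_L\Gamma\subseteq\Gamma$ and
$[\Pi_L\Gamma,\Pi_M\Gamma]\subseteq\Gamma$ for distinct lines. It follows
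that, for independent $\alpha,\beta\in\Delta$,
\begin{equation}\label{eq:pure}
 \zeta\in[\Pi_\alpha\Gamma,\Pi_\beta\Gamma]\quad\Longrightarrow\quad
 \zeta+\vartheta\zeta\in\Gamma.
\end{equation}
Indeed, one may assume $\gamma=\alpha+\beta\in\Delta$. For
$\eta\in\Pi_{\R\alpha}\Gamma$ and $\eta'\in\Pi_{\R\beta}\Gamma$,
\[
 \Pi_{\R\gamma}[\eta,\eta']=\sum_{c\ne0}[\Pi_{c\alpha}\eta,\Pi_{c\beta}\eta'].
\]
A nonzero term with $c\ne\pm1$ would force $\alpha$, $\beta$ and
$\alpha+\beta$ all to lie on coordinate axes, which is impossible. The two
remaining terms are exchanged by $\vartheta$. This proves \eqref{eq:pure}.

\emph{The block.} Reducing \eqref{eq:pure} modulo $\epsilon$ shows that the
$U_\alpha$ satisfy the hypothesis of Lemma \ref{lem:ideal}. Let
$\fs=\bigoplus\fs_\gamma$ be the resulting algebra. It is closed under $*$,
as $U_\alpha^*=U_{-\alpha}$. Let $F_\gamma$ be the orthogonal complement of
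$\fs_\gamma$ in $U_\gamma$, and
$F_L=\bigoplus_{\gamma\in L\cap\Delta}F_\gamma$. For $u\in U_\gamma$ and
$\beta$ independent of $\gamma$, the conditions
\begin{equation}\label{eq:three}
 [u,U_\beta]=0,\qquad[u,U_{-\gamma-\beta}]=0,\qquad
 u\perp[U_{-\beta},U_{\gamma+\beta}]
\end{equation}
are equivalent. Each of them says that $\operatorname{Re}\tr([u,v]w)=0$ for
all $v\in U_\beta$ and $w\in U_{-\gamma-\beta}$. Hence
\begin{equation}\label{eq:F}
 F_\gamma=\{u\in U_\gamma:\ [u,U_\beta]=0,\ \forall\beta\notin\R\gamma\}.
\end{equation}
Consequently $\fs_\gamma=\sum[\fs_\alpha,\fs_\beta]$, the sum being over
independent pairs with sum $\gamma$. So $F_\gamma$ commutes with every
$\fs_\mu$, $\mu\ne0$, and $\fs_0=\sum[\fs_{-\gamma},\fs_\gamma]$. Thus
$\fs=[\fs,\fs]$ is a block, and (a) and the first assertion of (b) hold.

If $\gamma\notin M$, at most one of $\beta$ and $-\gamma-\beta$ lies in $M$.
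By \eqref{eq:three}, the indices $\beta\in M$ can then be omitted from
\eqref{eq:F}. This determines $F_\gamma$ and $\fs_\gamma$ for
$\gamma\notin M$, and hence $\fs$. So (b) is proved.

\emph{The derivation.} By symmetry of the Hessians,
\begin{equation}\label{eq:ker}
 \X\cap(\ker\omega)^\perp=\sum_iH_i(\X)\subseteq\bigoplus_\alpha U_\alpha.
\end{equation}
For $\gamma\ne0$ put
\[
 E_\gamma=\{\zeta\in\fs_\gamma\oplus\epsilon\fs_\gamma:\
 \zeta+\vartheta\zeta\in\Gamma\}\subseteq\Pi_\gamma\Gamma.
\]
By \eqref{eq:pure}, these spaces also satisfy the hypothesis of Lemma
\ref{lem:ideal}.

Reduction modulo $\epsilon$ maps $E_\gamma$ onto $\fs_\gamma$. To see this,
take $u\in\fs_\alpha$ and $u'\in\fs_\beta$, with $\alpha,\beta$ independent.
By \eqref{eq:ker}, they have lifts $u+\epsilon z\in\Pi_\alpha\Gamma$ and
$u'+\epsilon z'\in\Pi_\beta\Gamma$ with $z\in U_\alpha$ and $z'\in U_\beta$.
As $z$ and $z'$ normalize $\fs$, the commutator of the lifts belongs to
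$E_{\alpha+\beta}$, and it reduces to $[u,u']$.

In particular, $\omega(\X)$ contains $u-u^*$ for every $u\in\fs_\gamma$.
Since $[u-u^*,e_i]=-\gamma_i(u+u^*)$, \eqref{eq:ker} gives
$u+u^*\perp\ker\omega$. If $\epsilon u\in E_\gamma$, then also
$u+u^*\in\ker\omega$, whence $u=0$. So $E_\gamma\to\fs_\gamma$ is bijective.

Let $\hat I\subseteq\fs\oplus\epsilon\fs$ be the algebra that Lemma
\ref{lem:ideal} associates with the $E_\gamma$. It is graded and
$\vartheta$-invariant, it maps onto $\fs$, and $\hat I_\gamma=E_\gamma$ for
$\gamma\ne0$. The kernel of $\hat I\to\fs$ is $\epsilon$ times an ideal of
$\fs$ contained in $\fs_0$. Such an ideal commutes with all the generators
$\fs_\gamma$, so it is zero. Therefore $\hat I$ is the graph of a derivation:
\[
 \hat I=\{u+\epsilon[u,y]:\ u\in\fs\}
\]
for a unique $y\in\fs$. The grading gives $y\in\fs_0$, and
$\vartheta$-invariance gives $y^*=y$. Hence $\omega([\xi,y])=\xi$ for all
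$\xi\in\fs\cap\fk_L$. As $\fs\cap\fk_L$ and $\fs\cap\X_L$ have the same
dimension, this proves the first assertion of (c), and \eqref{eq:y} for
$v\in\fs$.

It follows that each $H_i$ preserves $\fs\cap\X$, hence also its orthogonal
complement. If $v\in\X_L$ is orthogonal to $\fs$, then
$[\pi_\fs\omega v,e_i]=\pi_\fs H_iv=0$ for all $i$. So $\pi_\fs\omega v=0$
and $\omega v\in F_L$. Together with (a) and \eqref{eq:ker}, this completes
the proof of (c).
\end{proof}

\begin{remark}\label{rem:inj}
Fix $M$. An element of $\fs_0$ commuting with $\omega(\X_L)$ for all lines
$L\ne M$ commutes with the graded components $U_\alpha$, $\alpha\notin M$. By
(b) it is central in $\fs$, so it is zero. Thus the equations \eqref{eq:y}
with $v\in\X_L$, $L\ne M$, already determine $y$. Note also that $\fs$, $F_L$
and $y$ are semialgebraic functions of $(e,\omega)$, hence measurable in $p$.
\end{remark}

\begin{theorem}[Normal form of eikonal systems]\label{thm:normal}
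A $C^1$ mapping $S$ with values in $\R^k$ is an eikonal system near $\bar p$
if and only if its gradients at $\bar p$ form a frame and, near $\bar p$,
\begin{equation}\label{eq:normal}
 S(p)=c+\big(\ip{a_i}p\big)_{i=1}^k+\Lambda(\pi_{\fh_0}p-b)
 +\sum_{j=1}^l\psi_j(\pi_{\fh_j}p)\,\nu_j,
\end{equation}
where:
\begin{itemize}
\item[(i)] $\fh_0,\dots,\fh_l$ are mutually commuting blocks, the matrices
$a_i\in\X$ commute with all of them, and $c,\nu_1,\dots,\nu_l\in\R^k$;
\item[(ii)] $b\in\fh_0\cap\X$, and $\Lambda$ is a spectral mapping of $\fh_0$
at $\pi_{\fh_0}\bar p-b$;
\item[(iii)] each $\psi_j$ is an orbital function of $\fh_j$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:normal} holds. By \eqref{eq:gradspec} and (i)--(iii),
for each $p$ near $\bar p$ there are $g_j\in K(\fh_j)$ such that
$\nabla S_i(p)=(g_0g_1\cdots g_l)\cdot\nabla S_i(\bar p)$ for all $i$. This
proves sufficiency. Necessity is proved in four steps. At good points put
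\[
 b(p)=\pi_{\fs(p)}p-y(p).
\]

\emph{Step 1: transport along one field.} Let $X$ be a field of type $M$,
with local flow $\phi_t$. The claim is that, for a.e.\ $(p,t)$,
\begin{equation}\label{eq:transport}
 \fs,\quad b\quad\hbox{and}\quad F_L\ (L\ne M)\quad
 \hbox{take the same values at $p$ and at $\phi_tp$.}
\end{equation}
If $F$ and $G=\partial_XF$ are bounded, the mollifications $F_\rho$ of $F$
satisfy $\partial_XF_\rho\to G$ in $L^1_{\rm loc}$, by the commutator lemma
\cite[Lemma II.1]{DL}. As the flow is bi-Lipschitz, it follows that
\[
 F(\phi_tp)=F(p)+\int_0^tG(\phi_\tau p)\,d\tau\qquad\hbox{for a.e. }(p,t).
\]
Apply this to $\omega_L$, $L\ne M$. For a.e.\ $p$, at $t=0$ and at a.e.\ $t$
the point $\phi_tp$ is good, and $\omega_L(\phi_tp)$ agrees with a Lipschitz
function of $t$ solving the equation of Lemma \ref{lem:int}(iii). Fix such a
$p$.

Define $g(t)\in K$ by $g'=(\omega X)g$, $g(0)=1$. Then
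$e(\phi_tp)=g(t)\cdot e(p)$. Let $A_L(t)$ be the Lipschitz version of the
operator $v\mapsto g(t)^{-1}\cdot\omega_L(\phi_tp)(g(t)\cdot v)$. By Lemma
\ref{lem:int}(iii), $A_L'=A_LB_L$ with $B_L$ bounded, so the range of $A_L$
is constant. Hence $U_\alpha(\phi_tp)=g(t)\cdot U_\alpha(p)$ for
$\alpha\notin M$. By Lemma \ref{lem:point}(b),
\[
 \fs(\phi_tp)=g(t)\cdot\fs(p),\qquad F_L(\phi_tp)=g(t)\cdot F_L(p)
 \quad(L\ne M),
\]
for a.e.\ $t$. By Lemma \ref{lem:point}(a), $\omega X$ normalizes the spaces
on the left. So $g^{-1}g'$ normalizes $\fs(p)$ and $F_L(p)$, and $g(t)$
leaves them invariant. This proves \eqref{eq:transport} for $\fs$ and $F_L$.

By \eqref{eq:y}, the element $g(t)^{-1}\cdot y(\phi_tp)$ of the fixed space
$\fs\cap\X_0(p)$ solves the linear system
\[
 [A_L(t)v,\,\cdot\,]=\pi_\fs v,\qquad v\in\X_L(p),\quad L\ne M.
\]
The coefficients are Lipschitz in $t$. The system is injective for every $t$,
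by Remark \ref{rem:inj} and the constancy of the ranges. So $y$ too agrees,
at $t=0$ and a.e., with a Lipschitz function of $t$. Differentiating
\eqref{eq:y} by means of Lemma \ref{lem:int}(iii), and then using
\eqref{eq:y} again, gives
\[
 [\omega_Lv,D_Xy]=-\big[\omega_L([\Pi_0X,\omega_Lv]),y\big]
 =-\pi_\fs[\Pi_0X,\omega_Lv]=[\omega_Lv,\pi_\fs\Pi_0X].
\]
By Remark \ref{rem:inj}, $D_Xy=\pi_\fs\Pi_0X$. Therefore
\[
 y'=D_Xy+[\omega X,y]=\pi_\fs\Pi_0X+\pi_\fs(X-\Pi_0X)=\pi_\fs X,
\]
that is, $b'=0$. This proves \eqref{eq:transport}.

If $M=0$, then $g\equiv1$. So $e$ is constant on almost all trajectories, and
by continuity on all of them. For $X=\Pi_0v$, with $v$ constant, the
trajectories are then straight. Thus
\begin{equation}\label{eq:flat}
 e(\bar p+v)=e(\bar p)\qquad\hbox{for small }v\in\X_0(\bar p).
\end{equation}

\emph{Step 2: comparison of two points.} Take an orthonormal basis $(v_a)$ of
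$\X$ with $v_a\in\X_{M_a}(\bar p)$, and the fields $X_a=\Pi_{M_a}v_a$. Follow
them from $p$ in a prescribed order, for times $t_a$. The endpoint is
\[
 \Phi(p,t)=p+\sum_at_av_a+O\big(\|t\|(\|t\|+\|p-\bar p\|)\big).
\]
By Brouwer's theorem there is a ball $V$ around $\bar p$ such that, for every
order and all $p,q\in V$, the equation $\Phi(p,t)=q$ has a small solution
$t$. The pairs $(p,t)$ for which \eqref{eq:transport} fails on some leg form
a null set, as the flows are bi-Lipschitz. The Lipschitz mapping
$(p,t)\mapsto(p,\Phi(p,t))$ sends this set to a null set. Hence a.e.\ pair in
$V\times V$ is joined by a path on each leg of which \eqref{eq:transport}
holds.

It follows that $\fs$ and $b$ are constant a.e.\ on $V$. Next fix a line $L$,
put the fields of type $L$ first, and let $p'$ be the point reached after
them. Then $F_M(p)=F_M(p')$ for $M\ne L$, and $F_L(p')=F_L(q)$. Lemma
\ref{lem:point}(a) at $p'$ yields
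\begin{equation}\label{eq:commute}
 [F_L(q),F_M(p)]=0\qquad\hbox{for }L\ne M\hbox{ and a.e. }(p,q)\in V\times V.
\end{equation}

\emph{Step 3: the blocks.} Put $\fh_0=\fs$. Let $\fh_L$ be the smallest
subalgebra containing $F_L(q)$ for a.e.\ $q\in V$. These algebras are closed
under $*$. They commute with one another, by \eqref{eq:commute}, Fubini's
theorem and Lemma \ref{lem:point}(a). Let $\fh'$ be their sum. The Hessians
take values in $\fh'$, so $e_i(p)-e_i(q)\in\fh'$ for all $p,q\in V$. For
every $p$ and a.e.\ $q$ this gives
\[
 [e_i(p),F_L(q)]\subseteq[e_i(q),F_L(q)]+[\fh',F_L(q)]\subseteq\fh_L.
\]
So every $e_i(p)$ normalizes $\fh_L$, and by continuity it normalizes $\fs$.

Thus $\fh=\fh'+\operatorname{span}\{e_i(\bar p)\}$ is a subalgebra closed
under $*$, and it contains all the $e_i(p)$. Each $\fh_L$ is an ideal of
$\fh$. It lies in $[\fh,\fh]$, because $F_L(q)=\sum_i[e_i(q),F_L(q)]$. Hence
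it is semisimple, and so it is a block. Write $\pi_M$ for the projection onto
$\fh_M$, $M\in\Lines\cup\{0\}$. Then
\begin{equation}\label{eq:split}
 e_i(p)=a_i+\sum_M\pi_Me_i(p),
\end{equation}
where $a_i\perp\fh'$ is constant. As $\ad\fh'$ preserves the orthogonal
complement of $\fh'$ and $a_i$ normalizes $\fh'$, one has $[a_i,\fh']=0$.

Moreover,
\begin{equation}\label{eq:dpi}
 d(\pi_Me_i)(v)=[\pi_M\omega v,e_i]=[\pi_M\omega v,\pi_Me_i].
\end{equation}
By Lemma \ref{lem:point}(c), $\pi_M\omega v=0$ whenever $v\perp\fh_M$. So
$\pi_Me_i(p)$ depends on $\pi_Mp$ only. By \eqref{eq:split}, $S$ is therefore
the sum of a constant, of $(\ip{a_i}p)_i$ and of mappings $S^M(\pi_Mp)$, with
$\nabla S_i^M=\pi_Me_i$.

\emph{Step 4: the summands.} Let $L$ be a line, spanned by a unit vector
$\nu$, and let $t\perp L$. Then $\sum t_ie_i(q)$ commutes with $F_L(q)$, and
$\pi_L\omega$ takes values in $F_L$. By \eqref{eq:dpi}, $\pi_L\sum t_ie_i$ is
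constant. It commutes with a.e.\ $F_L(q)$, so it is central in $\fh_L$ and
vanishes. Hence, up to a constant, $S^L=\psi\nu$ with
$\psi=\sum_i\nu_iS_i^L$. By \eqref{eq:dpi},
$d\nabla\psi=[\pi_L\omega,\nabla\psi]$, so every $K(\fh_L)$-invariant
polynomial is constant on the range of $\nabla\psi$. Such polynomials
separate the orbits of a compact group. Thus $\psi$ is orbital.

It remains to identify $S^0$. Put $\bar y=\pi_0\bar p-b$,
$h_i=\pi_0e_i(\bar p)$ and $\Lambda(y)=S^0(y+b)$. Almost everywhere,
$\pi_0p-b=y(p)$ commutes with $e_i(p)$. By continuity,
$[y,\nabla\Lambda_i(y)]=0$ for all $y$ near $\bar y$. Hence
$\ip{\nabla\Lambda_i(y)}{[\xi,y]}=0$ for $\xi\in\fs\cap\fk$, and $\Lambda$ is
locally $K(\fs)$-invariant. By \eqref{eq:flat},
$\Lambda_i(y)-\ip{h_i}y$ is constant for $y$ near $\bar y$ in
$Z=\fs\cap\X_0(\bar p)$. So \eqref{eq:spectral} holds, once these constants
are absorbed in $c$. Finally, Lemma \ref{lem:point}(c) gives, a.e.,
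\[
 \|\xi\|\le\|\omega\|_{L^\infty}\,\|[\xi,\pi_0p-b]\|,\qquad
 \xi\in\fs\cap\fk,\quad\xi\perp\fg_0(p).
\]
By continuity this holds at $\bar p$. As $\ad\bar y$ preserves the grading,
the hypothesis of Definition \ref{def:terms}(b) follows.
\end{proof}

\section{Rigidity of stable ideal efficiency}\label{sec:4}

The preceding sections combine into a local description of stable ideal
efficient solutions.

\begin{theorem}[Structure of $\val$ and $\IE$]\label{thm:structure}
Let $\Reg\subseteq\X$ be closed, let $\IE$ be single-valued on an open set,
and let $\bar p$ be a regular point of that set. Let $s_1>\dots>s_k$ be the
distinct nonzero components of $\val$, with multiplicities $d_i$. Then, near
$\bar p$, the mapping $S=(d_1s_1,\dots,d_ks_k)$ has the form
\eqref{eq:normal}, and $\IE$ is given by \eqref{eq:IE}.

Conversely, let $S$ have the form \eqref{eq:normal}, let its gradients at
$\bar p$ form a frame, and choose the constant $c$ so that $S(\bar p)=0$.
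Then there is a closed region for which \eqref{eq:IE} holds near $\bar p$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:normal} together with parts (i) and (ii) of
Proposition \ref{pro:reduce}, respectively.
\end{proof}

The error is the gradient of $\frac12\dist(\cdot,\Reg)^2$. So hypothesis
(iii) below only excludes that the distance to $\Reg$ is constant, near
$\bar p$, along some fixed direction.

\begin{theorem}[Converse to the Eckart--Young--Mirsky theorem]
\label{thm:converse}
Let $\X\ne\R^{2\times2}$ and let $\Reg\subseteq\X$ be closed. Suppose that:
\begin{itemize}
\item[(i)] $\IE(p)=\{x(p)\}$ for all $p$ near $\bar p$, and $\bar p$ is
regular;
\item[(ii)] the error at $\bar p$ has $k\ge2$ distinct nonzero singular
values;
\item[(iii)] the errors over every small neighbourhood of $\bar p$ span $\X$.
\end{itemize}
Then there are a matrix $b$, disjoint nonempty sets
$B_1,\dots,B_k\subseteq\{1,\dots,m\}$ and numbers $\kappa_1,\dots,\kappa_k$
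with the following property. For every $p$ near $\bar p$ there are unitary
matrices $Q_1,Q_2$ over $\F$ and $t\in\R^m$ such that
\[
 p=b+Q_1(\Diag t)Q_2^*,\qquad x(p)=b+Q_1(\Diag t')Q_2^*,
\]
where $t'$ is the orthogonal projection of $t$ onto
\[
 \Big\{z\in\R^m:\ \sum_{a\in B_i}z_a=\kappa_i,\ i=1,\dots,k\Big\}.
\]
Moreover, $x(\cdot)$ and $\val$ are real-analytic near $\bar p$.
\end{theorem}

\begin{proof}
Write $S$ in the form \eqref{eq:normal}. By (iii), the algebra generated by
the $a_i$ and the blocks contains $\X$, hence $[\fg,\fg]$, and it normalizes
each block. So each block is an ideal of $[\fg,\fg]$. This algebra is simple,
since $m\ge k\ge2$. If all the blocks were zero, the frame would be constant
and $\X$ would be commutative. Thus one block equals $[\fg,\fg]$, the others
vanish, and $a_i=0$. If that block were $\fh_j$ with $j\ge1$, all the $e_i$
would be multiples of $\nabla\psi_j$, contrary to (ii).

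Therefore $S(p)=c+\Lambda(p-b)$, which is analytic. By \eqref{eq:spectral}
and \eqref{eq:gradspec}, the matrices $p-b,e_1(p),\dots,e_k(p)$ commute and
\[
 S_i(p)=c_i+\ip{e_i(p)}{p-b}.
\]
Bring these matrices simultaneously to real diagonal form. Fix disjoint sets
$B_i$ of cardinality $d_i$. After a permutation and sign changes, the
diagonal of $e_i(p)$ is the indicator vector $\chi_i$ of $B_i$. Let $t$ be
the diagonal of $p-b$. By \eqref{eq:IE}, the diagonal of $x(p)-b$ is
\[
 t-\sum_i\frac{c_i+\ip{\chi_i}t}{d_i}\,\chi_i,
\]
which is $t'$ for $\kappa_i=-c_i$.
\end{proof}

Truncation of the singular value decomposition corresponds to singletons
$B_i$ and $\kappa_i=0$. The polar factor corresponds to singletons and
$\kappa_i=1$. On analytic pieces of the feasible region the conclusion
propagates globally.

\begin{corollary}[Hidden unitary invariance]\label{cor:analytic}
Let $\X\ne\R^{2\times2}$. Let $\mathcal M\subseteq\Reg$ be a connected
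embedded real-analytic submanifold whose normal spaces together span $\X$.
Suppose that $\IE$ is single-valued, with values in $\mathcal M$, on some
nonempty open set. Then at least one of the following holds:
\begin{itemize}
\item[(a)] every normal vector of $\mathcal M$ is a multiple of a partial
isometry;
\item[(b)] there is $b\in\X$ such that, for each $x\in\mathcal M$, one has
$b+Q_1(x-b)Q_2^*\in\mathcal M$ for all unitary $Q_1,Q_2$ near the identity.
\end{itemize}
If the real codimension of $\mathcal M$ exceeds $(m+n-1)\dim_\R\F$, then (b)
holds.
\end{corollary}

\begin{proof}
The normal bundle $\mathcal N$ of $\mathcal M$ is a connected analytic
manifold of the same dimension as $\X$. The mapping
$p\mapsto(x(p),r(p))\in\mathcal N$ is continuous and injective, hence open by
invariance of domain. So an analytic identity satisfied by $(x(p),r(p))$ on
an open set holds on all of $\mathcal N$. In particular, the errors over any
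nonempty open set span $\X$.

Take a regular point. If $k=1$ there, the identity
$\|r\|^2rr^*r=\ip{rr^*r}r\,r$ extends to $\mathcal N$, and this is (a). If
$k\ge2$, Theorem \ref{thm:converse} gives the identity $[x-b,r]=0$, which
extends likewise. Then every field $x\mapsto[\xi,x-b]$, $\xi\in\fk$, is
tangent to $\mathcal M$, and (b) follows.

Suppose that (a) holds and that the codimension exceeds the stated bound.
Take a nonzero partial isometry $e$ in a normal space, and unit vectors $u,v$
with $ev=u$ and $e^*u=v$. By counting dimensions, the same normal space
contains $w\ne0$ with $wv=0$ and $w^*u=0$. For every $\tau\in\R$, the matrix
$e+\tau w$ has $1$ as a singular value. By (a) its spectral norm is $1$,
which is impossible for large $\tau$.
\end{proof}

A semialgebraic region is a finite union of connected analytic submanifolds.
In view of Remark \ref{rem:auto}, the corollary applies to each of them that
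has spanning normals and contains ideal solutions for a nonempty open set of
data.

The next examples show that orbital terms do occur, and that Theorem
\ref{thm:converse} fails without (ii), without (iii), or for
$\X=\R^{2\times2}$.

\begin{example}\label{ex:flex}
Let $m\ge2$, and let $\Sigma$ be the compact manifold of matrices of rank one
and norm one. Fix $\bar x\in\Sigma$ and a smooth function $h$ on $\Sigma$,
small in the $C^2$ norm. Put
\[
 \psi(p)=\max_{z\in\Sigma}\big(\ip pz-h(z)\big).
\]
Since $\ip{\bar x}z=1-\frac12\|z-\bar x\|^2$, the maximizer $z(p)$ is unique
and nondegenerate for $p$ near $\bar x$. The mapping $z(\cdot)$ is a
submersion into $\Sigma$, and $\nabla\psi=z$. By Proposition
\ref{pro:reduce}(ii), a piece of the level set of $\psi$ through $\bar x$ has
unique ideal solutions for all nearby data. Their errors have rank at most
one, and span $\X$ over every open set.

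If $p-b$ commuted with $z(p)$ on an open set, it would be normal to $\Sigma$
at $z(p)$. The optimality condition would then make $h-\ip b\cdot$ constant
on an open subset of $\Sigma$. So no such $b$ exists when $h$ is affine on no
open subset of $\Sigma$, and (ii) cannot be dropped. Two such functions of
disjoint diagonal submatrices form an eikonal system with $k=2$, so (iii)
cannot be dropped either.
\end{example}

\begin{example}
The space $\R^{2\times2}$ is the orthogonal sum of the plane spanned by the
rotations and the plane spanned by the reflections. Write $p=p_++p_-$
accordingly. Let $\psi_\pm$ be the signed distances to two noncircular
ellipses in these planes, and put, near the ellipses,
\[
 S(p)=\tfrac1{\sqrt2}\big(\psi_+(p_+)+\psi_-(p_-),\
 \psi_+(p_+)-\psi_-(p_-)\big).
\]
The gradients are $(Q_+\pm Q_-)/2$, with $Q_+$ a rotation and $Q_-$ a
reflection, and they form a frame. Hence the product of the ellipses has
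unique ideal solutions for nearby data. Generically $k=2$, and the errors
span the space over every open set. A matrix $b$ as in Theorem
\ref{thm:converse} would make the normals to an arc of each ellipse
concurrent, which they are not. The example also shows that the vectors
$\nu_j$ in \eqref{eq:normal} can couple different singular values.
\end{example}

\section{Conclusions}\label{sec:5}

For matrix approximation over a closed set, the existence and uniqueness of
ideal efficient solutions on an open set of data determine their form near
every regular point. There are only three sources of such solutions: affine
constraints, spectral mappings centred at a fixed matrix, and single eikonal
equations on commuting blocks. Under the hypotheses of Theorem
\ref{thm:converse} only the second one remains, and Lipschitz lower
semicontinuity improves to analyticity.

Two questions are not settled here. The normal form is local, and nothing has
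been proved about how different normal forms can meet where the
multiplicities of the error change. Also, uniqueness was used to obtain
Lipschitz frames. Regions for which the data with several nearest points are
dense in an open set are therefore not covered on that set.

\end{document}
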